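# Integrated Information of Whole Histories in the Spiking-Bursting Stochastic Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spiking-bursting model of a neuron-astrocyte network, the "whole minus sum" Integrated Information between two time instants is positive at high spiking activity, where it was also seen to merge with the "decoder based" measure. We ask whether these properties survive when the two instants are replaced by the entire past and the entire future. We assume independent spikes, memoryless burst onsets, and independent burst durations following a regular power law with exponent $2+\alpha>2$, and we let the spiking activity tend to its maximum. In this limit the "whole minus sum" information is positive if and only if the burst duration has finite variance, that is, $\alpha>1$. We find its leading term for every bipartition, including at the critical exponent. For a symmetric bipartition, the two measures are asymptotically equal if and only if $\alpha\ge2$. We also treat arbitrary stationary bursting with finite past-future information: if its Hurst exponent exceeds $1/2$, the "whole minus sum" information is negative at activity levels arbitrarily close to the maximum.

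## I. Introduction

Integrated information (II) [1] quantifies how much more a system reveals about its own evolution than its parts reveal about theirs. Versions computable from data include the "whole minus sum" measure [2] and the "decoder based" measure [3]; see [4] for a comparison. Both are usually evaluated on a pair of instantaneous states.

The spiking-bursting model was introduced in [5] to describe neurons which spike at random and are intermittently driven into a common burst by astrocytes. Kanakov, Gordleeva and Zaikin [6] analyzed both measures for this model. They found that the "whole minus sum" information becomes positive when spiking is intense enough, and observed numerically that the two measures then approach each other.

The observed process is generally not Markov, so a pair of states carries only part of its predictable structure. The present study asks whether the two findings of [6] hold for the process as a whole. The answer depends on the tail of the burst duration distribution, which the one-step statistics do not determine.

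Synergy with an infinite past was studied by Barrett [7] for Gaussian autoregressive models. The mutual information between past and future is known as excess entropy [8]. Marzen and Crutchfield obtained a general formula for it in renewal processes [9], which is our starting point. For power-law intervals they found a singularity where the mean interval diverges, and none where the variance does [10]. We will see that the latter point governs the response of excess entropy to random deletion of events (thinning). Strong thinning leads to a Poisson limit [11], and information-theoretic rates for thinned counts are given in [12]. The crossover from exponential to power-law behavior in geometric sums, on which our calculation relies, is familiar in queueing theory [13]. To our knowledge, the asymptotics of excess entropy under thinning and their consequences for II are new.

Sections II and III define the measures and the model. Section IV reduces the problem to one function of one variable. Section V determines the sign of the "whole minus sum" measure at high activity, and Section VI compares it with the "decoder based" measure. The longer derivations are in the Appendices.

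## II. II Measures for Whole Histories

Let $\xi(t)$ be a stationary process of $N\ge2$ bits, with past $x=(\xi(t))_{t\le0}$ and future $y=(\xi(t))_{t\ge1}$. We use natural logarithms and assume that the mutual information $I_{xy}$ is finite. The effective information of a bipartition $AB$ is

$$\Phi_{\rm eff}(AB)=I_{xy}-I_{x_Ay_A}-I_{x_By_B}.\tag{1}$$

II is the value of (1) at the bipartition minimizing $\Phi_{\rm eff}$ divided by a positive normalizing factor [2]. Its sign does not depend on that factor. It is positive when all bipartitions have $\Phi_{\rm eff}>0$, and negative when some bipartition has $\Phi_{\rm eff}<0$.

Let $\Lambda_A$ be the density of the joint law of $(x_A,y_A)$ with respect to the product of its marginals, and similarly $\Lambda_B$. The "decoder based" measure is

$$\Phi^*=I_{xy}-\sup_{\beta\ge0}I_\beta,\qquad I_\beta=\beta\,(I_{x_Ay_A}+I_{x_By_B})-\mathbb E_y\ln\mathbb E_x(\Lambda_A\Lambda_B)^\beta,\tag{2}$$

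where $\mathbb E_x$ and $\mathbb E_y$ average over $x$ and $y$ independently. This is the definition of [3] with the decoder $p(y_A|x_A)p(y_B|x_B)$ divided by $p(y_A)p(y_B)$. The division leaves its value unchanged and makes it meaningful for infinite histories.

## III. Spiking-Bursting Model with Distributed Burst Durations

The model [5,6] has a stationary dichotomous component $V_t$. We write $V_t=1$ for the spiking state and $V_t=0$ for a burst, with

$$\Pr(V_t=1)=p\in(0,1),\qquad \Pr(V_0=V_n=1)=p^2(1+\epsilon_n).$$

During a burst all bits equal 1. In the spiking state, bit $i$ equals 1 with probability $s_1^{\theta_i}$, independently across bits and time. The shares $\theta_i>0$ are fixed and sum to 1, so $s_1$ is the probability of a system-wide spike. High activity means $s_1\to1$.

Histories require the full law of $V$. We call the bursting *renewal* if the gaps $T\ge1$ between successive spiking instants are independent and identically distributed. A gap $T$ contains a burst of duration $T-1$, so onsets are memoryless and durations are independent. Put

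$$f_n=\Pr(T=n),\qquad r_n=\Pr(T>n),\qquad \mathbb ET=1/p.$$

We always assume $0<f_1<1$. We also exclude geometric $T$, which is the case $\epsilon_n\equiv0$. Two classes are of main interest:

- **(L)** Light tails: $r_n=O(n^{-3})$.
- **(P)** Power tails: $f_n=c\,n^{-2-\alpha}\,[1+O(\ln^{-2}n)]$, with $c>0$ and $0<\alpha<2$.

Class (L) includes Markov bursting and the power laws with $\alpha\ge2$. In class (P) the variance of $T$ is finite exactly when $\alpha>1$.

## IV. Reduction to a Thinned Process

Call $t$ a *mark* if $\xi(t)$ is not the all-ones word. The marks arise by keeping each spiking instant independently with probability $u=1-s_1$. Given the marks, the words at marked instants are independent draws from a fixed law, so they add no information about the future. Hence $I_{xy}=E(u)$, where $E(u)$ is the past-future mutual information of the marks. This function is nondecreasing, by the data processing inequality.

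The same argument applies to subsystems. With $\theta=\sum_{i\in A}\theta_i$,

$$\Phi_{\rm eff}=E(1-s_1)-E(1-s_1^{\theta})-E(1-s_1^{1-\theta}).\tag{3}$$

We use the functions

$$d(v,w)=v\ln(v/w)-v+w,\qquad \psi(\epsilon)=d(1+\epsilon,1),$$

and the bounds $0\le d(v,w)\le(v-w)^2/w$. Mutual information is the sum of $d(\text{joint},\text{product})$ over all outcomes.

If past and future are cut to a fixed length $m$, outcomes with one mark on each side dominate this sum as $u\to0$. It then equals

$$p^2u^2\sum_{0\le a,b<m}\psi(\epsilon_{a+b+1})+o(u^2).\tag{4}$$

So for every fixed $m$, provided $\epsilon_1\ne0$, the ratio $\Phi_{\rm eff}/I_{xy}$ tends to $2\theta(1-\theta)>0$. The question is whether positivity persists for $m=\infty$.

For renewal bursting the marks form a renewal process too. Let the last past mark be at $-a$ and the first future mark at $b+1$. The pair $(a,b)$ has probability $P_{a+b}$, where

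$$P_n=\frac{pu^2}{1-u}W_{n+1},\qquad W=\sum_{k\ge0}(1-u)^kf^{*k}.\tag{5}$$

Here $*$ is convolution. A bar will denote a tail sum, so the marginals are $\bar P_a=\sum_{n\ge a}P_n$. All other gaps are independent of $(a,b)$ and of each other. Therefore, as in [9],

$$E(u)=\sum_{a,b\ge0}d(P_{a+b},\bar P_a\bar P_b).\tag{6}$$

## V. Sign of the "Whole Minus Sum" Measure at High Activity

**Theorem 1.** *Let the bursting be renewal, and let $u=1-s_1\to0$. In class (L),*

$$E(u)\sim p^2u^2\sum_{n\ge1}n\,\psi(\epsilon_n),\tag{7}$$

*where the sum is finite and positive. In class (P), with $\delta=pc\,(pu)^\alpha$ and $L=\ln(1/\delta)$,*

$$E(u)\sim\frac{\delta\,L^{1-\alpha}}{\alpha(1+\alpha)}.\tag{8}$$

*For every bipartition, with $\alpha$ read as 2 in class (L),*

$$\Phi_{\rm eff}/I_{xy}\to1-\theta^\alpha-(1-\theta)^\alpha.\tag{9}$$

*In class (P) with $\alpha=1$,*

$$\frac{\Phi_{\rm eff}}{I_{xy}}\sim2\,[\theta\ln\theta+(1-\theta)\ln(1-\theta)]\,\frac{\ln L}{L^2}<0.\tag{10}$$

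*Thus, in these two classes and for all $s_1$ sufficiently close to 1, II is positive if the burst duration has finite variance and negative otherwise.*

Equations (7), (8) and (10) are derived in Appendices A and B. Equation (9) follows by inserting (7) and (8) into (3), since $1-s_1^\theta\sim\theta u$.

The two laws have a simple interpretation. In (7) the information comes from pairs of nearby marks, and a bipartition loses the pairs that it separates. In (8) it comes from a burst that covers the present and lasts long enough to be recognized. This takes about $L/(pu)$ steps, and such a burst has probability of order $(u/L)^\alpha$. For $\alpha<1$ the two parts recognize the same bursts so often that their sum exceeds the whole.

A weaker form of the dichotomy holds without any regularity of the tail. Its negative half does not need the renewal property either. Let $D_n=\operatorname{Var}(V_1+\dots+V_n)$.

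**Theorem 2.** *(a) For any renewal bursting with $\mathbb ET^2<\infty$, II is positive at values of $s_1$ arbitrarily close to 1.*

*(b) Let $V$ be any stationary dichotomous process with $E(1)<\infty$. With an absolute constant $C$,*

$$\sqrt{D_n/n}\le C\Big[1+\ln n\sum_{1\le2^k\le n}\sqrt{2^kE(2^{-k})}\,\Big].\tag{11}$$

*If $D_n/(n\ln^4n)$ is unbounded, then each bipartition has $\Phi_{\rm eff}<0$ at values of $s_1$ arbitrarily close to 1. This applies whenever $D_n$ grows as $n^{2H}$ with Hurst exponent $H>1/2$.*

*Proof.* Put $e(z)=E(1-e^{-z})$, so that $\Phi_{\rm eff}=e(z)-e(\theta z)-e((1-\theta)z)$ with $z=-\ln s_1$.

(a) Appendix B shows that $e(z)=o(z)$. Also $e(z)>0$, because some $\epsilon_n\ne0$. Suppose that for each $z\le z_0$ some bipartition has $\Phi_{\rm eff}\le0$. Then one of its parts $z'\in\{\theta z,(1-\theta)z\}$ has $e(z')/z'\ge e(z)/z$. There are finitely many bipartitions, so iteration gives $z_k\to0$ with $e(z_k)/z_k\ge e(z_0)/z_0>0$. This is a contradiction.

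(b) Inequality (11) is derived in Appendix C. Suppose that a bipartition with $\theta\le1/2$ has $\Phi_{\rm eff}\ge0$ for all $z\le z_0$. Given $z<z_0$, start from $z_0$ and repeatedly split every piece of size at least $z/\theta$ in the proportion $\theta:(1-\theta)$. This ends with at least $\theta z_0/z$ pieces, each of size at least $z$. Hence $e(z_0)\ge(\theta z_0/z)\,e(z)$, so $E(u)=O(u)$. Now (11) gives $D_n=O(n\ln^4n)$. ∎

## VI. Comparison with the "Decoder Based" Measure

As in [6], we compare the measures on a symmetric bipartition.

**Theorem 3.** *For renewal bursting and $\theta=1/2$, as $s_1\to1$, the ratio $\Phi^*/I_{xy}$ tends to $1/2$ in class (L) and to $1-2^{-\alpha}$ in class (P).*

The derivation is in Appendix D. For power-law durations, Theorems 1 and 3 give the following limits.

| Duration exponent $2+\alpha$ | $\Phi_{\rm eff}/I_{xy}$ | Sign of II | $\Phi^*/I_{xy}$ |
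|---|---|---|---|
| between 2 and 3 | $1-2^{1-\alpha}$ | negative | $1-2^{-\alpha}$ |
| 3 | $0$ | negative | $1/2$ |
| between 3 and 4 | $1-2^{1-\alpha}$ | positive | $1-2^{-\alpha}$ |
| 4 or more | $1/2$ | positive | $1/2$ |

There are thus two transitions. The sign changes at exponent 3. The measures separate below exponent 4, where the limit of $\Phi^*/I_{xy}$ jumps from $1/2$ to $3/4$. In class (P), a decoder that treats the halves as independent extracts asymptotically only as much information as one half contains.

## VII. Discussion

Both high-activity findings of [6] extend to whole histories for light-tailed renewal bursting, and each fails at its own exponent for power-law bursting. At unit lag, the parameters of [6] fix only $\mathbb ET=1/p$ and $f_1=p(1+\epsilon_1)$. Networks with identical one-step II can therefore have whole-history II of opposite signs. By (4) and (9), the limits of long histories and high activity do not commute in class (P).

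Exchanging 0 and 1 changes none of the measures. The results thus also describe sparsely spiking neurons interrupted by common silent periods, in the limit of low firing rate.

All our sign statements are asymptotic. We have not located the activity level at which they set in, and the corrections in class (P) are only logarithmically small. We also do not claim that the power of the logarithm in Theorem 2(b) is optimal.

## Appendix A: Separating short and long bursts

Assume $r_n=O(n^{-1-\alpha})$ with $0<\alpha\le2$; in class (L) take $\alpha=2$. Throughout, $u$ is small and constants depend only on the law of $T$. Let $\eta=\min(\alpha,2-\alpha)/10$ if $\alpha<2$, and $\eta=1/10$ if $\alpha=2$. Put

$$\ell=\ln(1/u),\quad K=\lfloor\eta\ell/(pu)\rfloor,\quad\sigma=\alpha-4\eta,\quad\kappa=\min(\alpha,1)-4\eta.$$

For $\alpha<2$ we have $2\kappa=\alpha+2\eta$. Split $W=W^0+W^1$, where $W^0$ uses only gaps $T\le K$. Split $P=P^0+P^1$ accordingly, so that $P^1_n=0$ for $n<K$.

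**Moments of the long part.** Let $h_n=(1-u)f_n1_{n>K}$. Decomposing at the first long gap gives $W^1=W^0*h*W\le W*h*W$. If $\mathbb ET^j<\infty$, then

$$\sum_n n^jW_n\le\sum_k(1-u)^kk^j\,\mathbb ET^j\le Cu^{-1-j}.$$

Since $1/u\le K$, for such $j\in\{0,1,2\}$ we obtain

$$\sum_n(n+1)^jP^1_n\le C\,\mathbb E[T^j;T>K].\tag{A1}$$

**The short part.** For $0\le g\le2pu$ and $0<q\le1$,

$$|(1-u)e^{gn}1_{n\le K}-1|\le Cu^{-2\eta}\min(1,un)\le Cu^{q-2\eta}n^q.\tag{A2}$$

The function $G(g)=(1-u)\sum_{n\le K}f_ne^{gn}$ has $G(0)=1-u+O(u^{1+\alpha})$. By (A2) with $q=\kappa+2\eta$, its derivative on $[0,2pu]$ is $1/p+O(u^\kappa)$. So $G(\gamma)=1$ for some

$$\gamma=pu\,[1+O(u^\kappa)].$$

Then $\tilde f_n=(1-u)f_ne^{\gamma n}1_{n\le K}$ is a probability law, and $W^0_n=e^{-\gamma n}\tilde U_n$, where $\tilde U=\sum_k\tilde f^{*k}\le1$ is its renewal sequence.

We use the weighted Wiener lemma [14]: in the Banach algebra of power series with norm $\sum(1+n)^\sigma|a_n|$, every element without zeros in the closed unit disc is invertible. The series $r(z)=\sum r_nz^n$ is such an element, because $r(1)=1/p$, $(1-z)r(z)=1-\sum f_nz^n$ and $f_1>0$.

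Let $\tilde r$ be the corresponding series for $\tilde f$. By (A2) with $q=3\eta$, we have $\sum n^{1+\sigma}|\tilde f_n-f_n|\to0$. Thus $\tilde r\to r$, and hence $1/\tilde r\to1/r$, in the algebra. The $\tilde U_n$ are the partial sums of the coefficients of $1/\tilde r$. Consequently,

$$|\tilde U_n-1/\tilde r(1)|\le Cn^{-\sigma},\qquad \tilde U_n\to p(1+\epsilon_n)\ \text{ uniformly in } n\ge1.$$

The limiting sequence is at least $f_1^n$ and tends to $p$, so it is bounded away from zero.

Define the geometric reference law

$$\lambda=1-e^{-\gamma},\qquad Q_n=\lambda^2e^{-\gamma n},\qquad\bar Q_a=\lambda e^{-\gamma a},$$

and put $R=P-Q$, $R^0=P^0-Q$. We have $P^0_n=\nu\,Q_n\,\tilde r(1)\tilde U_{n+1}$ with $\nu$ independent of $n$. The normalization $\sum(n+1)P_n=1$, the bound (A1), and $\sum(n+1)^{1-\sigma}Q_n=O(u^\sigma)$ give $\nu=1+O(u^\sigma)$. Therefore

$$Q_n/C\le P^0_n\le CQ_n,\qquad|R^0_n|\le CQ_n[u^\sigma+(n+1)^{-\sigma}],\tag{A3}$$

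and $P^0_n/Q_n\to1+\epsilon_{n+1}$ for fixed $n$. The Cauchy–Schwarz inequality and summation give

$$\sum_a(\bar R^0_a)^2/\bar Q_a\le\sum_n(n+1)(R^0_n)^2/Q_n=O(u^{2\kappa}).\tag{A4}$$

In class (L), $\sigma=8/5$ and $|\bar R^0_a|\le C\bar Q_a[u^\sigma+u(a+1)^{1-\sigma}]$. Hence, for $m\ge1$,

$$\sum_a\frac{(\bar R^0_a)^2}{\bar Q_a}=O(u^3),\qquad\sum_{n\ge m}(n+1)\frac{(R^0_n)^2}{Q_n}\le C(u^3+u^2m^{-6/5}).\tag{A5}$$

**The long part in class (P).** Here $L\sim\alpha\ell$ and $K\asymp L/\gamma$. We claim that

$$P^1_n\le Cn^{-2-\alpha},\tag{A6}$$

$$P^1_n=pc\,n^{-2-\alpha}\Big[1+\frac{4+2\alpha}{\gamma n}+O(L^{-2})\Big]\quad\text{for }\gamma n\ge L.\tag{A7}$$

Suppose that a nonnegative sequence is bounded by $Dn^{-2-\alpha}$ and has sum at most $Du^{1+\alpha}$. Then its convolution with $W^0$ is at most $CDu^{-1}n^{-2-\alpha}$. To see this, split the convolution at $n/2$ and use $\sum W^0_n\le1/u$ and $W_n^0\le e^{-\gamma n}$.

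Thus $Y=W^0*h$ is bounded by $Cu^{-1}n^{-2-\alpha}$ and has sum at most $Cu^\alpha$. In a $j$-fold convolution some index is at least $n/j$, so

$$(Y^{*j})_n\le Cj^{3+\alpha}(Cu^\alpha)^{j-1}u^{-1}n^{-2-\alpha}.$$

Apply the convolution bound to each term of $W^1=\sum_{j\ge1}W^0*Y^{*j}$. This proves (A6), and shows that the terms $j\ge2$ make a relative contribution $O(u^\alpha)$ to (A7).

The term $j=1$ equals $w^2\,\mathbb Eh_{n-S}$. Here $w=\sum W^0_n=u^{-1}[1+O(u^\alpha)]$, and $S$ has law $W^0*W^0/w^2$. We have

$$\mathbb ES=2wG'(0)=\frac2\gamma[1+O(u^\kappa)],\qquad\mathbb ES^2=O(u^{-2}).$$

For $\gamma n\ge L$, the event $S>n/2$ contributes at most $Cu^{2+\alpha}e^{-\gamma n/4}=O(L^{-2}n^{-2-\alpha})$ to $\mathbb Eh_{n-S}$. On its complement, $n-S>K$ and

$$h_{n-S}=cn^{-2-\alpha}\big[1+(2+\alpha)S/n+O(S^2/n^2+L^{-2})\big].$$

Taking expectations proves (A7).

## Appendix B: Expanding $E(u)$ at small $u$

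**Finite variance and class (L).** Convexity of $d$ in its first argument, together with $\partial d/\partial w\le1$, gives

$$d(v,w)\le d(v^0,w^0)+(w-w^0)+(v-v^0)\ln^+(v/w)\tag{B1}$$

for $0<v^0\le v$ and $0<w^0\le w$.

Mutual information is at most the divergence from any product law, in particular from $Q_{a+b}=\bar Q_a\bar Q_b$. Since $P_n\le u^2$, we have $\ln^+(P_n/Q_n)\le C\gamma n$ for $n\ge K$. So (B1) and (A1) yield

$$E(u)\le\sum_n(n+1)\,d(P^0_n,Q_n)+Cu\,\mathbb E[T^2;T>K].\tag{B2}$$

If $\mathbb ET^2<\infty$, Appendix A applies with $\alpha=1$. By (A4), $E(u)\le O(u^{6/5})+o(u)=o(u)$, as needed in Theorem 2(a).

In class (L), the last term of (B2) is $O(u^2/\ell)$. The $n$th term of the sum, divided by $u^2$, tends to $p^2(n+1)\psi(\epsilon_{n+1})$, and (A5) controls the tail. This gives the upper bound in (7) and the finiteness of its constant. The lower bound is Fatou's lemma applied to (6), since $\bar P_a\sim pu$ and $P_n\sim p^2u^2(1+\epsilon_{n+1})$ for fixed indices.

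**Class (P).** Write (6) as

$$E=\sum_n(n+1)P_n\ln(P_n/\lambda^2)-2\sum_n\bar P_n\ln(\bar P_n/\lambda).$$

Let $M=\lceil L/\gamma\rceil$. For $n<M$ substitute $P_n\ln(P_n/\lambda^2)=d(P_n,Q_n)+R_n-\gamma nP_n$, and likewise for $\bar P_n$. Use $\sum(n+1)R_n=\sum\bar R_n=0$ and

$$2\sum_{n<M}n\bar P_n=\sum_{n<M}n(n+1)P_n+M(M-1)\bar P_M.$$

The result is the exact identity

$$\begin{aligned}E={}&\sum_{n<M}\big[(n+1)d(P_n,Q_n)-2d(\bar P_n,\bar Q_n)\big]+\gamma M(M-1)\bar P_M\\&+\sum_{n\ge M}\Big\{(n+1)\Big[P_n\ln\frac{P_n}{\lambda^2}-R_n\Big]-2\Big[\bar P_n\ln\frac{\bar P_n}{\lambda}-\bar R_n\Big]\Big\}.\end{aligned}\tag{B3}$$

By (A6), $P^1_n\le C\gamma^2\delta L^{-2-\alpha}$ and $\bar P^1_n\le C\gamma\delta L^{-1-\alpha}$ for all $n$. Also $\sum_{n<M}e^{\gamma n}\le C/(\gamma\delta)$. With (A4) and the quadratic bound on $d$, the first sum in (B3) is therefore $O(u^{2\kappa}+\delta L^{-2-2\alpha})$.

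For the other terms, define

$$\omega(t)=t^{-2-\alpha}+(4+2\alpha)t^{-3-\alpha},\qquad\bar\omega(t)=\int_t^\infty\omega,$$

and put $\varphi=e^{-t}+\delta\omega$, $\bar\varphi=e^{-t}+\delta\bar\omega$. For $n\ge M$ and $|t-\gamma n|\le\gamma$, Eqs. (A3) and (A7) give

$$P_n/\lambda^2=\varphi(t)+O(u^\kappa e^{-t}+L^{-2}\delta\omega).$$

The same error bound holds for $R_n/\lambda^2-\delta\omega$. Summation gives the corresponding statements for $\bar P_n/\lambda$ and $\bar R_n/\lambda$.

The logarithms in (B3) are $O(L+\ln t)$. Passing to integrals thus costs $O(u^\kappa\delta L^2+\delta L^{-1-\alpha})$, and

$$E=L^2\bar\varphi(L)+\int_L^\infty\big[t(\varphi\ln\varphi-\delta\omega)-2(\bar\varphi\ln\bar\varphi-\delta\bar\omega)\big]dt+O(\delta L^{-1-\alpha}).$$

Let $F(z)=(1+1/z)\ln(1+z)-1$. Then $\varphi\ln\varphi-\delta\omega=-t\varphi+\delta\omega F(\omega e^{t-L})$, and likewise with bars. The purely exponential terms cancel, because $\int_L^\infty(t^2-2t)e^{-t}dt=L^2e^{-L}$. We arrive at

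$$E=\delta\,[J(L)+O(L^{-1-\alpha})],\tag{B4}$$

$$J(L)=L^2\bar\omega(L)+\int_L^\infty\Big\{t\omega\,[F(\omega e^{t-L})-t]-2\bar\omega\,[F(\bar\omega e^{t-L})-t]\Big\}dt.$$

As $F(z)-\ln^+z$ is bounded, both square brackets equal $-L+O(\ln t)$. Hence

$$J(L)=L^{1-\alpha}\Big[\frac1{1+\alpha}-\frac1\alpha+\frac2{\alpha(1+\alpha)}\Big]+O(L^{-\alpha}\ln L),$$

which proves (8).

**The critical case $\alpha=1$.** Let $\zeta(z)=zF'(z)=1-\ln(1+z)/z$. Differentiation gives

$$J'(L)=\big[2\bar\omega F(\bar\omega)-L\omega F(\omega)\big]_{t=L}-\int_L^\infty\big[t\omega\,\zeta(\omega e^{t-L})-2\bar\omega\,\zeta(\bar\omega e^{t-L})\big]dt.$$

The first term is $O(L^{-4})$. Both $t\omega$ and $2\bar\omega$ equal $t^{-2}+O(t^{-3})$.

We have $|\zeta(z)-1_{z>1}|\le\min(z,z^{-1/2})$, and the logarithms of both arguments of $\zeta$ increase in $t$ with slope at least $1/2$. Replacing $\zeta$ by the step function therefore costs $O(L^{-2})$. The two steps are at $t_1=L+3\ln L+O(1)$ and $t_2=L+2\ln L+O(1)$, so

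$$J'(L)=\frac1{t_2}-\frac1{t_1}+O(L^{-2})=\frac{\ln L+O(1)}{L^2}.$$

By (3) and (B4),

$$\Phi_{\rm eff}/\delta=J(L)-\theta J(L-\ln\theta)-(1-\theta)J\big(L-\ln(1-\theta)\big)+O(L^{-2}).$$

Since $J(L)\to1/2$, this proves (10).

## Appendix C: Bounding the variance by excess entropy

Let $\|G\|_g=\inf\{s>0:\mathbb Ee^{G^2/s^2}\le2\}$ be the sub-Gaussian norm. Conditional expectation does not increase it, by Jensen's inequality. A tail bound $\Pr(|G|\ge z)\le2e^{-z^2/s^2}$ implies $\|G\|_g\le Cs$, and a centered $G$ satisfies $\ln\mathbb Ee^{tG}\le Ct^2\|G\|_g^2$ [15].

Let $F$ and $G$ be measurable with respect to finite σ-algebras $\mathcal F$ and $\mathcal G$, with $\mathbb EG=0$. Let $\Delta$ be the divergence of the conditional law on $\mathcal G$, given $\mathcal F$, from the unconditional law. The variational formula for divergence gives $t\,\mathbb E[G|\mathcal F]\le\Delta+Ct^2\|G\|_g^2$ for all real $t$. Optimizing in $t$ and applying Cauchy–Schwarz, we get

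$$|\mathbb EFG|\le C\,\|F\|_2\,\|G\|_g\sqrt{I(\mathcal F;\mathcal G)}.\tag{C1}$$

This use of sub-Gaussianity follows [16].

Take $n=2^m$. Let $S$ count the spiking instants in $(-n,0]$, let $X=S-np$, and define $X'$ likewise on $(0,n]$. Thin the spiking instants repeatedly by a factor $1/2$. Let $\mathcal F_k$ and $\mathcal G_k$ be generated by the marks at levels $2^{-k},\dots,2^{-m}$ in the two windows. Further thinning adds only independent noise, so $I(\mathcal F_k;\mathcal G_k)\le E(2^{-k})$. Put $X_k=\mathbb E[X|\mathcal F_k]$ and $X'_k=\mathbb E[X'|\mathcal G_k]$.

Given $S$, the number $S_k$ of past marks at level $2^{-k}$ is binomial. The estimate $\hat S=\min(2^kS_k,n)$ has error at most $n$. Bernstein's inequality therefore gives

$$\Pr(|\hat S-S|\ge z)\le2\exp\!\Big(-\frac{3z^2}{8n2^k}\Big).$$

Since $X-X_k=(S-\hat S)-\mathbb E[S-\hat S|\mathcal F_k]$, it follows that $\|X_k-X_{k+1}\|_g\le C\sqrt{n2^k}$. Also $\|X_m\|_g\le Cn=C\sqrt{n2^m}$ and $\|X_k\|_2\le\sqrt{D_n}$. The same bounds hold for $X'$. Now apply (C1) to each term of

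$$\mathbb EXX'=\mathbb EX_mX'_m+\sum_{k<m}\Big\{\mathbb E\big[X_k(X'_k-X'_{k+1})\big]+\mathbb E\big[(X_k-X_{k+1})X'_{k+1}\big]\Big\}.$$

This gives $|\mathbb EXX'|\le C\sqrt{nD_n}\,\Sigma_m$, where $\Sigma_m=\sum_{k\le m}\sqrt{2^kE(2^{-k})}$.

Put $v_m=\sqrt{D_{2^m}/2^m}$. From $D_{2n}=2D_n+2\mathbb EXX'$ we get $v_{m+1}^2\le v_m^2+Cv_m\Sigma_m$. Hence $v_{m+1}\le v_m+C\Sigma_m$, and so $v_m\le1+Cm\Sigma_m$. For general $n$, binary expansion and the triangle inequality give $\sqrt{D_n}\le\sum_{2^j\le n}2^{j/2}v_j$. This proves (11).

## Appendix D: Expanding the "decoder based" information

Here $u$, $E=E(u)$ and the notation of Appendix A refer to one half of the system. A superscript $w$ refers to the whole, for which $u^w=2u-u^2$. By Theorem 1, it suffices to show that $\sup I_\beta\sim E$ in class (P) and $\sup I_\beta\sim2E$ in class (L).

We have $\Lambda_A=\Lambda(a_A,b_A)$, where $\Lambda(a,b)=P_{a+b}/(\bar P_a\bar P_b)$. Put $Z=\ln\Lambda_A\Lambda_B$ and $\bar Z(y)=\mathbb E_xZ$. Since $\mathbb E_x\Lambda_A=1$, we have $\bar Z\le0$ and $\mathbb E_y\bar Z=-2E'$, where

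$$E'=\sum_{a,b}d(\bar P_a\bar P_b,P_{a+b}).$$

By (B1) and (A3), the $(a,b)$ term of $E'$ is at most

$$C\Big[\frac{(R^0_{a+b})^2}{Q_{a+b}}+\bar Q_b\frac{(\bar R^0_a)^2}{\bar Q_a}+\bar Q_a\frac{(\bar R^0_b)^2}{\bar Q_b}\Big]+P^1_{a+b}+(\bar P^1_a\bar P_b+\bar P_a\bar P^1_b)\ln^+\frac1\Lambda.\tag{D1}$$

**Class (P).** By Cauchy–Schwarz, $\mathbb E_x\sqrt{\Lambda_A\Lambda_B}\le1$. Hence $I_{1/2}\ge E$.

For the upper bound, put $s=\gamma a$ and $s'=\gamma b$. Equations (A3), (A6) and (A7) give

$$\ln\Lambda\ge\min(s,L)+\min(s',L)-\min(s+s',L)-C\ln(2+s+s').\tag{D2}$$

In particular, $\ln^+(1/\Lambda)\le C\ln(2+s+s')$. Summing (D1) with (A4) and (A6) yields $E'=O(\delta L^{-\alpha}\ln L)=o(E)$.

For $1/2<\tau\le1$, let $\Omega_\tau$ be the event $\gamma\min(b_A,b_B)\ge\tau L$. Equations (A3) and (A7) for the whole system give its probability as

$$\pi_\tau\sim\frac{\delta(\tau L)^{-\alpha}}{\alpha(1+\alpha)}\sim\tau^{-\alpha}E/L.$$

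Let $\Omega'$ be the past event $\gamma\min(a_A,a_B)\ge L$, which has probability $\pi_1$. Fix $\tau<1$. By Jensen's inequality, $\ln\mathbb E_xe^{\beta Z}$ is at least $\beta\bar Z$, and also at least $\ln\pi_1+\beta\,\mathbb E_x[Z|\Omega']$. Use the second bound on $\Omega_\tau$ and the first elsewhere:

$$I_\beta\le\pi_\tau\ln(1/\pi_1)+\beta\Big\{2E+2E'-\mathbb E_y\big[1_{\Omega_\tau}\mathbb E_x[Z|\Omega']\big]\Big\}.\tag{D3}$$

For $t\ge2L$ we have $\Pr(\gamma a_A>t)\le C\delta t^{-\alpha}$, and likewise for the other three waiting times. So the last term of (D2) has conditional mean $O(\ln L)$ on $\Omega'\times\Omega_\tau$. The expectation in (D3) is therefore at least

$$2L[\pi_1+\tau(\pi_\tau-\pi_1)]-o(E)=2E\,[1+\tau(\tau^{-\alpha}-1)+o(1)].$$

The braces in (D3) are negative for small $u$. Thus $\sup I_\beta\le[\tau^{-\alpha}+o(1)]E$, and we let $\tau\to1$.

**Class (L), lower bound.** From (A3), $\bar P_a\le u$ and $P_{a+b}\le u\bar P_a$, we have

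$$e^{-\gamma(a+b)}/C\le\Lambda(a,b)\le Ce^{\gamma b}.\tag{D4}$$

Let $\chi(b)$ be the standard deviation of $\Lambda(a,b)$ when $a$ has law $\bar P$. Then

$$I_1\ge2E-\mathbb E_y\ln[1+\chi(b_A)\chi(b_B)].$$

We show that the last term is $o(u^2)$. Up to a term independent of $a$, $\Lambda$ equals $(R_{a+b}-\bar Q_b\bar R_a)/(\bar P_a\bar P_b)$. Split $R=R^0+P^1$. Bound the short terms by (A3) and (A5), and the long terms by (A1), $P^1_{a+b}\le u\bar P_a$ and $\bar P^1_a\le\bar P_a$. This gives

$$\chi(b)\le C\big[u^{1/2}(b+1)^{-11/10}+u/\ell+u\ell^{-3/2}e^{\gamma b}\big],$$

and hence

$$\sum_{\gamma b\le3\ell}\bar Q_b\,\chi(b)=o(u).\tag{D5}$$

The first mark of the whole system is a renewal instant. So $\Pr(b_A=i,b_B=j)$ is at most $\bar P^w_iP_{j-i-1}/(pu)$ for $i<j$, and at most $u\bar P^w_i$ for $i=j$. The case $i>j$ is symmetric. By (D4), the logarithm being averaged is at most $C+2\gamma j$. Split each probability factor into its short and long parts.

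- Terms containing a long part contribute $O(u^2/\ell)$, by (A1).
- The remaining terms have weight at most $Cu^2e^{-\gamma^wi-\gamma(j-i)}$, where $\gamma^w=2\gamma[1+O(u^\kappa)]$. Those with $\gamma j>3\ell$ contribute $O(u^3\ell)$.
- For $\gamma j\le3\ell$ this weight is at most $C\bar Q_i\bar Q_j$. These terms contribute $o(u^2)$, by (D5) and $\ln(1+z)\le z$.

Therefore $I_1\ge2E-o(u^2)$.

**Class (L), upper bound.** By (D1), (D4), (A1) and (A5), the terms of $E'$ with $a+b\ge m$ sum to at most $u^2[Cm^{-6/5}+o(1)]$. Taking limits term by term then gives

$$E+E'\sim p^2u^2\sum_nn\,\epsilon_n\ln(1+\epsilon_n).$$

With $k(z)=e^z-1-z\ge0$, Eq. (2) reads

$$I_\beta=2\beta(E+E')-\mathbb E_y\ln\big[1+\mathbb E_x\,k\big(\beta(Z-\bar Z)\big)\big].$$

Keep only the futures with $b_A=b\le m<b_B$ and the pasts with $a_A=a\le m$, together with the terms obtained by exchanging $A$ and $B$. For fixed $a$ and $b$, each of these events has probability $\sim pu$.

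Conditionally on them, $\bar Z\to0$ in probability, because $\mathbb E_y|\bar Z|=O(u^2)$. Also $\gamma a_B$ and $\gamma b_B$ stay away from 0 and $\infty$ in probability, by the renewal property. In that range $\Lambda_B\to1$, by (A1) and (A3). Hence $Z-\bar Z\to\ln(1+\epsilon_{a+b+1})$ in probability. Fatou's lemma, followed by $m\to\infty$, gives

$$\limsup_{u\to0}\frac{I_\beta}{u^2}\le\Gamma(\beta)=2p^2\sum_nn\big[\beta(1+\epsilon_n)\ln(1+\epsilon_n)-(1+\epsilon_n)^\beta+1\big].$$

The function $\Gamma$ has a strict maximum at $\beta=1$, and $u^2\Gamma(1)\sim2E$. Since $I_\beta$ is concave, the lower bound on $I_1$ places its maximizer in $(1-\varepsilon,1+\varepsilon)$ for any fixed $\varepsilon\in(0,1)$ and small $u$. Concavity and $I_0=0$ then give $\sup I_\beta\le\frac{1+\varepsilon}{1-\varepsilon}I_{1-\varepsilon}$. Letting $\varepsilon\to0$ proves $\sup I_\beta\sim2E$, which completes Theorem 3.
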